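\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\capa}{cap}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{flushleft}
{\Large\bf Bearings-only tracking with centred trajectory noise:\\
the minimax exponent is a harmonic measure.}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

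\begin{flushleft}
{\bf ABSTRACT.
We consider bearings-only tracking of a target that fluctuates around a uniform linear motion. The fluctuations are bounded and centred, and their distribution is unknown. We determine the minimax rates, up to factors $n^{o(1)}$, when lines of bearing are measured by an observer who follows any sequence of straight legs and turns. The velocity can be estimated at an almost parametric rate. For the position the rate is $n^{-\gamma/2}$, where $\gamma$ is the harmonic measure at infinity of the observer's relative path, with the least favourable straight line deleted, against the disc that carries the noise. The profile likelihood estimator attains both rates, also under weak dependence. For real-valued bearings and known velocity, we prove that the position can be estimated at rate $n^{-1/2}$ if and only if the observer encircles the target.}
\end{flushleft}

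\section{Introduction}

An observer who measures only the direction of a target needs a model for the target's motion in order to locate it. If the model is exact, bearings-only tracking (BOT) is a regular nonlinear regression problem with rate $n^{-1/2}$. See \cite{NLG}, or \cite{Hu} for a recent treatment of a fixed source. Real targets fluctuate around the modelled trajectory. Landelle \cite{L} argued that random fluctuations do little harm, and Gassiat and Landelle \cite{GL} built a semiparametric theory for them. Identifying the plane with $\C$, their model for a uniform linear motion is
\begin{equation}
\label{eq:model}
\left\{
\begin{array}{l}
X_k=x+vt_k+\e_k,\\
Y_k=\Psi(X_k,t_k)+V_k,
\end{array}
\right.
\qquad t_k=k/n,\quad k=1,\ldots,n.
\end{equation}
The parameter is $\theta=(x,v)$. The trajectory noise $(\e_k)$ has an unknown distribution, the observation noise $(V_k)$ has a known one, and only the $Y_k$ are observed. If $O(t)$ is the position of the observer, $\Psi(z,t)$ is the arctangent of the slope of $z-O(t)$, which is $\arg(z-O(t))$ modulo $\pi$.

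The $\sqrt n$-consistency proved in \cite{GL} requires that the trajectory noise leave the mean bearing unchanged, a property derived there from isotropy. This is a strong requirement. For small bounded noise and $x$ in an open set, expanding $\arg(Z+\e)$ shows that it means $\esp\,\e^m=0$ for every $m\geq1$. It fails, for instance, if the along-track and cross-track variances differ. The natural condition is only $\esp\,\e=0$, which says that $x+vt$ is the mean trajectory. The authors of \cite{GL} ask for the limits of estimation under the weakest assumptions on $(\e_k)$. They report a simulation suggesting that isotropy is not needed, and they propose the profile likelihood without analysing it.

Our aim is to find what can be estimated under centring alone. Let $\Gamma$ be the path $O(t)-vt$ of the observer in the frame of the target, and let $D$ be the disc about $x$ in which the target fluctuates. We prove that the minimax rate for $x$ is $n^{-\gamma/2+o(1)}$, where
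\begin{equation}
\label{eq:gamma}
\gamma=\min_{\ell}\ \PP\bigl(\text{Brownian motion from $\infty$ hits $\overline{\Gamma\setminus\ell}$ before $D$}\bigr)
\end{equation}
and $\ell$ ranges over all straight lines. Unless the observer encircles the target, $\gamma<1$. Centred noise therefore costs a power of $n$, whatever the estimator. As the target recedes, the exponent $\gamma/2$ tends to $1/4$ for every path $\Gamma$ that is not straight.

We know of no earlier rate for (\ref{eq:model}) under centring alone. Several of our tools have a history. The link between minimax rates for linear functionals and moduli of continuity is due to Donoho and Liu \cite{DL}. We use it in the dual form of Polyanskiy and Wu \cite{PW}, who also evaluate such moduli by complex analysis in binomial and Poisson mixtures. It is classical that harmonic measure governs the stability of analytic continuation, see \cite{T}. Comparing bearing rates before and after a manoeuvre is the principle of Ekelund ranging.

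The difficulty specific to BOT is that the data do not give the values of one holomorphic function on $\Gamma$. They give relations between infinitely many Cauchy transforms. The coefficients of these relations are the Schwarz functions \cite{Davis} of the pieces of $\Gamma$, which change from piece to piece and have infinitely many branches during a turn. Moreover $\Gamma$ is unknown, since it depends on $v$.

In Sections \ref{sec:up} and \ref{sec:low} each observation is a line of bearing, so that $Y_k$ and $V_k$ belong to $\R/\pi\Z$. Section \ref{sec:up} gives the rates of the profile likelihood estimator, see Theorem \ref{th:up}. Section \ref{sec:low} shows that the exponent cannot be improved, see Theorem \ref{th:low}, and evaluates it for usual manoeuvres. In \cite{GL} the noise is added on the real line instead. Section \ref{sec:real} treats this version. The upper bounds carry over, and Theorem \ref{th:real} characterises the paths that allow the rate $n^{-1/2}$, but we do not obtain the exact exponent there.

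We use standard potential theory from \cite{R} and \cite{PS}. For disjoint compact sets $E$ and $K$, let $\omega_z(E,K)$ be the probability that Brownian motion on the Riemann sphere, started at $z$, hits $E$ before $K$. The \emph{two-constants theorem} states that a bounded holomorphic function off $E\cup K$, with boundary values at most $M_E$ on $E$ and $M_K$ on $K$, is at most $M_E^{\omega_z}M_K^{1-\omega_z}$ at $z$. If $K$ is a disc, $\omega_z(E,K)$ is continuous in its radius. It is also the limit of $\omega_z(E',K)$ as closed neighbourhoods $E'$ decrease to $E$. Both facts follow from the almost sure convergence of the hitting times. For an entire function $f$ we write $f^\sharp(t)=\overline{f(\bar t)}$. Constants $C$ do not depend on $n$.

\section{Profile likelihood estimation}
\label{sec:up}

Fix $\rho>0$. The observer performs a sequence of uniform linear and circular motions, and stays away from the target.
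\begin{assumption}
\label{as:path}
The path $O$ is continuous. There are $0=\tau_0<\cdots<\tau_J=1$, $J\geq2$, such that on $I_j=[\tau_{j-1},\tau_j]$ it equals a function $O_j$ which is either affine (a leg) or of the form $c+re^{i\Omega t}$ with $r\neq0$ and $\Omega\in\R\setminus\{0\}$ (a turn). The entire functions $O_1$ and $O_2$ are different. The set $\Theta\subset\C^2$ is compact, and $|x+vt-O(t)|>\rho$ for all $(x,v)\in\Theta$ and $t\in[0,1]$.
\end{assumption}
Let $\cP$ be the set of centred probability measures on $\{|u|\leq\rho\}$. Fix $B>1/(\pi\rho^2)$, and let $\cP_B$ consist of the elements of $\cP$ with a density bounded by $B$.
\begin{assumption}
\label{as:eps}
The sequence $(\e_k)$ is stationary with marginal distribution $\mu\in\cP_B$. The sum $\sum_{k\geq1}\alpha_k$ of its strong mixing coefficients is at most a fixed constant.
\end{assumption}
\begin{assumption}
\label{as:g}
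The $V_k$ are i.i.d., independent of $(\e_k)$, with a positive continuous density $g$ on $\R/\pi\Z$. The coefficients $g_m=\int_0^\pi e^{-2imy}g(y)\,dy$ are nonzero, and $|g_m|^{1/m}\to0$ as $m\to\infty$.
\end{assumption}
Gaussian noise reduced modulo $\pi$ has $g_m=e^{-2m^2\sigma^2}$ and satisfies Assumption \ref{as:g}.

The rate depends on the parameter, so we state it near a point $\theta^*=(x^*,v^*)$. The next assumption excludes only a null set of velocities.
\begin{assumption}
\label{as:theta}
The point $\theta^*$ is interior to $\Theta$, $v^*\neq0$, and $v^*\neq O_j'(t)$ for all $j$ and all $t\in I_j$.
\end{assumption}
Let $\cU_n$ be the set of distributions in model (\ref{eq:model}) with $\theta\in\Theta$, $\|\theta-\theta^*\|\leq1/\log n$, and $(\e_k)$ as in Assumption \ref{as:eps}. Put
\[
a(t)=O(t)-v^*t,\qquad a_j(t)=O_j(t)-v^*t,\qquad \Gamma=a([0,1]),\qquad D=\{|z-x^*|\leq\rho\}.
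\]
For a line $\ell$, the set $\Gamma_\ell=\overline{\Gamma\setminus\ell}$ is the union of the pieces $a_j(I_j)$ not contained in $\ell$. As in (\ref{eq:gamma}), let
\[
\gamma=\min_\ell\,\omega_\infty(\Gamma_\ell,D).
\]
The density of $Y_k$ is $p_{\theta,\mu}(\cdot,t_k)$, where
\[
p_{\theta,\mu}(y,t)=\int g\bigl(y-\Psi(x+vt+u,t)\bigr)\,d\mu(u).
\]
Let $(\widehat\theta_n,\widehat\mu_n)$ be a measurable maximiser of $\sum_k\log p_{\theta,\mu}(Y_k,t_k)$ over the compact set $\Theta\times\cP$, and write $\widehat\theta_n=(\widehat x_n,\widehat v_n)$. This is the profile likelihood estimator suggested in \cite{GL}, here taken over all centred distributions, in the manner of Kiefer and Wolfowitz \cite{KW}. It uses neither $\theta^*$ nor $B$. Under dependence the criterion is a marginal likelihood.

\begin{thm}
\label{th:up}
Under Assumptions \ref{as:path}--\ref{as:theta}, for every $\eta>0$,
\[
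\sup_{\PP\in\cU_n}\PP\Bigl(|\widehat v_n-v|>n^{-1/2+\eta}\ \text{ or }\ |\widehat x_n-x|>n^{-\gamma/2+\eta}\Bigr)\longrightarrow0 .
\]
\end{thm}

The proof occupies the rest of this section.

\subsection{Convergence of the fitted densities}

For $m\in\Z$ and $t$ near $I_j$, define
\[
L_{j,m}(t)=\int\Bigl(\frac{Z^\sharp(t)}{Z(t)}\Bigr)^m d\mu(u),\qquad Z(t)=x+vt+u-O_j(t).
\]
By Assumption \ref{as:path}, these functions are holomorphic and bounded by $C^{|m|}$ on a fixed complex neighbourhood of $I_j$, uniformly over $\Theta\times\cP$. For real $t$ we have $Z^\sharp/Z=e^{-2i\arg Z}$, so
\begin{equation}
\label{eq:fourier}
p_{\theta,\mu}(y,t)=\frac1\pi\sum_{m\in\Z}g_mL_{j,m}(t)e^{2imy},\qquad t\in I_j .
\end{equation}
Let $\|\cdot\|_2$ be the norm of $L^2([0,\pi]\times[0,1])$.

\begin{lemma}
\label{lem:fit}
Uniformly over $\cU_n$, $\ \esp\|p_{\widehat\theta_n,\widehat\mu_n}-p_{\theta,\mu}\|_2^2\leq Cn^{-1}\log^4n$.
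\end{lemma}
\begin{proof}
By (\ref{eq:fourier}), all the densities are holomorphic and uniformly bounded on a fixed complex neighbourhood of $[0,\pi]\times I_j$. They are at least $\min g>0$ at real points, so the same holds for their logarithms on a smaller fixed neighbourhood. Polynomial approximation of such functions converges geometrically. Hence each log-density is within $1/n$, in supremum norm, of the space of functions which on each $[0,\pi]\times I_j$ are polynomials of degree at most $C\log n$ in each variable. Products of Legendre polynomials give an orthonormal basis $(e_l)$ of this space. It has $O(\log^2n)$ elements, each bounded by $C\log n$.

For a fixed function $h$, put $\mathbb G_nh=n^{-1}\sum_k\{h(Y_k,t_k)-\esp h(Y_k,t_k)\}$. Let $W_n^2=\sum_l(\mathbb G_ne_l)^2$. By Ibragimov's inequality \cite{I}, two terms of $\mathbb G_nh$ at lag $k\geq1$ have covariance at most $4\alpha_k\|h\|_\infty^2$. Therefore $\esp W_n^2\leq Cn^{-1}\log^4n$.

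Now take $h=\log(p_{\widehat\theta_n,\widehat\mu_n}/p_{\theta,\mu})$. Since $\sum_kh(Y_k,t_k)\geq0$, the average over $k$ of the Kullback--Leibler divergences between true and fitted densities is at most $\mathbb G_nh$. The densities are bounded above and below, so each divergence is at least $C^{-1}\int h(y,t_k)^2dy$. This integral is uniformly Lipschitz in time. Thus
\[
C^{-1}\|h\|_2^2-C/n\leq\mathbb G_nh\leq W_n(\|h\|_2+C/n)+C/n .
\]
It follows that $\|h\|_2^2\leq C(W_n^2+1/n)$, which proves the lemma.
\end{proof}

Put $\epsilon_n=n^{-1/2}\log^3n$. By Lemma \ref{lem:fit} and Markov's inequality, Theorem \ref{th:up} follows from the next deterministic statement, applied to sequences that nearly maximise each error.

\begin{prop}
\label{prop:stab}
Let $(\theta_n,\mu_n)\in\Theta\times\cP_B$ and $(\theta_n',\mu_n')\in\Theta\times\cP$. Suppose that $\theta_n\to\theta^*$ and $\|p_{\theta_n,\mu_n}-p_{\theta_n',\mu_n'}\|_2\leq\epsilon_n$. Then, for every $\eta>0$,
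\[
|v_n-v_n'|=O(n^{-1/2+\eta}),\qquad |x_n-x_n'|=O(n^{-\gamma/2+\eta}).
\]
\end{prop}

We need a way to keep track of exponents. Call a sequence $\varphi=(\varphi_n)$ \emph{locally bounded} on a Riemann surface if each point has a neighbourhood on which, for large $n$, the $\varphi_n$ are defined, holomorphic and uniformly bounded. For such a sequence put
\[
\ord_z\varphi=\sup\bigl\{s\in[0,1]:\ \varphi_n=O(n^{-s/2})\text{ uniformly on some neighbourhood of }z\bigr\}.
\]
We call $\varphi$ \emph{negligible at $z$} if $\ord_z\varphi=1$. The order does not decrease under differentiation or under multiplication by a locally bounded sequence. It is preserved by changes of variable that converge to a local biholomorphism. The order of a finite sum is at least the smallest order of its terms.

\begin{lemma}
\label{lem:ord}
{\rm(i)} The function $z\mapsto\ord_z\varphi$ is superharmonic.

{\rm(ii)} If $\varphi$ is locally bounded near a compact interval $I$ and $\|\varphi_n\|_{L^2(I)}=O(\epsilon_n)$, then $\varphi$ is negligible at every point of $I$.
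\end{lemma}
\begin{proof}
(i) Lower semicontinuity is clear. Let $\psi$ be continuous and strictly smaller than $\ord\varphi$ on the boundary of a coordinate disc. By compactness, $\log|\varphi_n|\leq C-\frac12\psi\log n$ on this circle. By subharmonicity the inequality holds inside the disc, with $\psi$ replaced by its harmonic extension. So the order at the centre is at least the mean of $\psi$. Now let $\psi$ increase to $\ord\varphi$.

(ii) Take $I=[-1,1]$ and truncate the Legendre series of $\varphi_n$ at degree $d\sim C\log n$. If $C$ is large, the remainder is $O(1/n)$ on a fixed neighbourhood of $I$. Inside the ellipse with foci $\pm1$ and sum of semi-axes $r>1$, the orthonormal Legendre polynomials of degree at most $d$ are $O(\sqrt d\,r^d)$. The truncated series is therefore $O(d\,r^d\epsilon_n)$ there. Let $r$ decrease to $1$.
\end{proof}

From now on we work with the sequences of Proposition \ref{prop:stab} and often omit the index $n$. Let $L_{j,m}$ refer to $(\theta_n,\mu_n)$, and $\widetilde L_{j,m}$ to $(\theta_n',\mu_n')$. Since $g_m\neq0$, formula (\ref{eq:fourier}) and Lemma \ref{lem:ord} show that, for every fixed $m$,
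\begin{equation}
\label{eq:data}
L_{j,m}-\widetilde L_{j,m}\quad\text{is negligible at every point of }I_j .
\end{equation}

\subsection{Rate for the velocity}

We use only the first junction $\tau=\tau_1$. Write $O_2(t)-O_1(t)=\kappa(t-\tau)^q+\cdots$, with $q\geq1$ and $\kappa\neq0$. For $b\in\C$ put $\lambda_b(\zeta)=\bar b-b\zeta$. With $\zeta=\bar Z/Z$, the derivative of $Z\mapsto\zeta^m$ in the direction $b$ is $m\zeta^{m-1}\lambda_b(\zeta)/Z$. For a polynomial $P$, define
\[
\Lambda(P)=\int\frac{P(\bar Z/Z)}{Z}\,d\mu_n(u),\qquad Z=x_n+v_n\tau+u-O(\tau),
\]
and let $d=v_n-O_1'(\tau)$. Define $\widetilde\Lambda$ and $\tilde d$ in the same way from $(\theta_n',\mu_n')$.

The derivative of $L_{1,m}$ at $\tau$ is $m\Lambda(\zeta^{m-1}\lambda_d)$. The $q$th Taylor coefficient of $L_{1,m}-L_{2,m}$ at $\tau$ is $m\Lambda(\zeta^{m-1}\lambda_\kappa)$. By (\ref{eq:data}), both
\[
\Lambda(P\lambda_d)-\widetilde\Lambda(P\lambda_{\tilde d})
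\qquad\text{and}\qquad
\Lambda(P\lambda_\kappa)-\widetilde\Lambda(P\lambda_\kappa)
\]
are $O(n^{-1/2+\eta})$ for every $\eta>0$, whenever $P$ has bounded degree and coefficients. Take $P=\zeta^m\lambda_\kappa$ in the first expression and $P=\zeta^m\lambda_{\tilde d}$ in the second. Subtraction eliminates $\widetilde\Lambda$ and gives
\begin{equation}
\label{eq:vel}
\Lambda\bigl(\zeta^m\lambda_\kappa\lambda_{v_n-v_n'}\bigr)=O(n^{-1/2+\eta})\qquad\text{for all }m\geq0,\ \eta>0 .
\end{equation}

Suppose that the first bound of Proposition \ref{prop:stab} fails. Along a subsequence, $|v_n-v_n'|\geq n^{-1/2+\eta_0}$ for some $\eta_0>0$, the direction $(v_n-v_n')/|v_n-v_n'|$ tends to some $b$, and $\mu_n$ tends weakly to some $\mu\in\cP_B$. Dividing (\ref{eq:vel}) by $|v_n-v_n'|$, we obtain
\[
\int\zeta^m\lambda_\kappa(\zeta)\lambda_b(\zeta)\,Z^{-1}d\mu(u)=0\qquad\text{for all }m\geq0,
\]
where now $Z=x^*+u-a(\tau)$. This $Z$ ranges over a closed disc that avoids $0$. So $\zeta$ ranges over a proper closed arc of the unit circle, and $Z/|Z|$ is a continuous function of $\zeta$. Polynomials are dense in the continuous functions on such an arc. We may thus replace $\zeta^m$ by $\overline{\lambda_\kappa\lambda_b}\,Z/|Z|$, which gives $\int|\lambda_\kappa\lambda_b|^2|Z|^{-1}d\mu=0$. Hence $\mu$ is carried by two lines. This is impossible for $\mu\in\cP_B$, and the first bound is proved.

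\subsection{Rate for the position}

If $\Gamma$ lies in a line, then $\gamma=0$ and there is nothing to prove. Assume that it does not. Consider a subsequence along which $x_n'\to x'$, so that $(x',v^*)\in\Theta$. Let $K$ be the union of the closed discs of radius $\rho'>\rho$ about $x^*$ and $x'$, with $\rho'$ so close to $\rho$ that $K\cap\Gamma=\emptyset$. We shall prove that along this subsequence, for every $\eta>0$,
\begin{equation}
\label{eq:goal}
|x_n-x_n'|=O(n^{-\gamma_K/2+\eta}),\qquad\gamma_K=\min_\ell\omega_\infty(\Gamma_\ell,K).
\end{equation}
This is enough. The complement of $K$ is connected, so $\gamma_K>0$ and therefore $x'=x^*$. The whole sequence $x_n'$ then converges to $x^*$, the set $K$ is a disc, and $\gamma_K\to\gamma$ as $\rho'\downarrow\rho$.

Let $\nu_n$ be the translate of $\mu_n$ by $x_n$ minus the translate of $\mu_n'$ by $x_n'$. It is carried by $K$ for large $n$. The Cauchy transforms
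\[
\cC_l(z)=\int\frac{\bar u^{\,l}}{z-u}\,d\nu_n(u),\qquad l\geq0,
\]
are locally bounded off $K$. For large $R$,
\begin{equation}
\label{eq:res}
x_n-x_n'=\int u\,d\nu_n(u)=\frac1{2\pi i}\oint_{|z|=R}z\,\cC_0(z)\,dz .
\end{equation}

A \emph{sheet} over $z$ is a pair $s=(j,t)$ with $t\in\C$, $a_j(t)=z$ and $a_j'(t)\neq0$. It is \emph{observed} if $t\in I_j$. By Assumption \ref{as:theta}, every $t\in I_j$ gives an observed sheet. Put $a_{j,n}(t)=O_j(t)-v_nt$. Using local inverses with values near $t$, a sheet defines near $z$ the Schwarz functions
\[
S^s=a_j^\sharp\circ a_j^{-1},\qquad S_n^s=a_{j,n}^\sharp\circ a_{j,n}^{-1},
\]
and $S_n^s\to S^s$ uniformly near $z$. By the bound on the velocity, replacing $v_n'$ by $v_n$ changes $\widetilde L_{j,m}$ by a negligible sequence. So (\ref{eq:data}) says that, if $s$ is an observed sheet over $z_1$, then
\begin{equation}
\label{eq:rel}
z\longmapsto\int\Bigl(\frac{S_n^s(z)-\bar u}{z-u}\Bigr)^m d\nu_n(u)\quad\text{is negligible at }z_1\text{ for every }m\geq1 .
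\end{equation}
We first solve these relations.

\begin{lemma}
\label{lem:rank}
There are polynomials $\pi_l=\pi_{l,n}$, whose degrees and coefficients are bounded in $n$ for each $l$, with $\pi_0=0$ and the following property. For every observed sheet $s$ over a point $z_1$, the sequence $\cC_l-\pi_l-(S_n^s)^l\cC_0$ is negligible at $z_1$.
\end{lemma}
\begin{proof}
Work along one piece. Write $S=S_n^s$ and $E_l=\cC_l-S^l\cC_0$, so that $E_0=0$. Up to a nonzero constant factor, the function in (\ref{eq:rel}) is
\[
\sum_{l=0}^m\binom ml(-1)^lb^{m-l}\,\cC_l^{(m-1)}(z)\qquad\text{at }b=S(z).
\]
If $\cC_l$ is replaced by $S^l\cC_0$, the sum becomes the $(m-1)$th derivative of $(b-S)^m\cC_0$ at $z$, which vanishes when $b=S(z)$. Therefore
\[
\sum_{l=1}^m\binom ml(-1)^lS^{m-l}E_l^{(m-1)}
\]
is negligible along the piece. By induction on $m$, so is $E_m^{(m-1)}$. By compactness, for each $\eta>0$ it is $O(n^{-1/2+\eta})$ when the time parameter ranges over some complex neighbourhood of all of $I_j$. Integrate $m-1$ times from a point of the piece. We find that $E_m-\pi_{j,m}$ is negligible along the piece, where $\pi_{j,m}$ is the Taylor polynomial of $E_m$ of degree $m-2$ at that point, and $\pi_{j,1}=0$.

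At the junction of pieces $j$ and $j+1$, let $S_-$ and $S_+$ be the two Schwarz functions. The case $m=1$ shows that $(S_+-S_-)\cC_0$ is negligible there. Hence so are $(S_+^m-S_-^m)\cC_0$ and $\pi_{j,m}-\pi_{j+1,m}$. A sequence of polynomials of bounded degree that is negligible at one point is negligible everywhere. Thus $\pi_m=\pi_{1,m}$ serves for all pieces.
\end{proof}

For a polynomial $P(w)=\sum_lP_lw^l$ of fixed degree, whose coefficients are locally bounded sequences in $z$, put
\[
\langle P\rangle=\sum_lP_l\,(\cC_l-\pi_l).
\]
Then $\langle1\rangle=\cC_0$, and Lemma \ref{lem:rank} gives:
\begin{equation}
\label{eq:ideal}
\text{if $P(S_n^s)\equiv0$ for an observed sheet $s$ over $z_1$, then $\langle P\rangle$ is negligible at $z_1$.}
\end{equation}
To carry this information towards infinity we must continue the sheets. A leg has a single sheet, and its Schwarz function is affine. For turns we use the following lemma.

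\begin{lemma}
\label{lem:turn}
Let piece $j$ be a turn.

{\rm(i)} The critical values of $a_j$ form a closed discrete set, and $a_j$ is a covering over its complement.

{\rm(ii)} Distinct sheets $(j,t)$ and $(j,t')$ over the same point have distinct germs $S^s$.

{\rm(iii)} The probability $h_j(t)$ that planar Brownian motion from $t$ hits $I_j$ before $a_j^{-1}(K)$ tends to $0$ as $|t|\to\infty$.
\end{lemma}
\begin{proof}
Write $a_j(t)=c+re^{i\Omega t}-v^*t$, and recall that $v^*\neq0$.

(i) The critical values form an arithmetic progression with step $2\pi v^*/\Omega$. We have
\[
a_j'=i\Omega(a_j-c+v^*t)-v^*,
\]
so $|a_j'(t)|\to\infty$ when $|t|\to\infty$ with $a_j(t)$ bounded. Hence $|a_j'|$ is bounded below on the preimage of any closed disc without critical values. Every local inverse therefore extends to the whole disc.

(ii) If the germs agree, there is a local holomorphic map $t\mapsto t'$ with $a_j(t')=a_j(t)$ and $a_j^\sharp(t')=a_j^\sharp(t)$. With $b=t'-t$, this reads
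\[
re^{i\Omega t}(e^{i\Omega b}-1)=v^*b,\qquad \bar re^{-i\Omega t}(e^{-i\Omega b}-1)=\overline{v^*}\,b .
\]
The product of these equations is $|r|^2(2-2\cos\Omega b)=|v^*|^2b^2$. So $b$ takes values in a discrete set and is constant. The first equation holds for all $t$ in an open set, which forces $b=0$.

(iii) The function $a_j-x^*$ has order one and is not a polynomial times an exponential. By Hadamard's factorisation it has infinitely many zeros $\xi_m$. At these, $|e^{i\Omega\xi_m}|=O(|\xi_m|)$, so $a_j'=O(|\xi_m|)$ within distance $1$ of $\xi_m$. Thus $a_j^{-1}(K)$ contains discs of radius $1/(C|\xi_m|)$ about the $\xi_m$.

After the inversion $t\mapsto1/t$, these become discs at distance about $d_m=1/|\xi_m|$ from $0$, with radii of order $d_m^3$. Wiener's criterion \cite[Section 5.4]{R} states that $0$ is regular for a closed set $F$ if $\sum_kk/\log(1/\capa F_k)=\infty$, where $F_k=F\cap\{2^{-k-1}\leq|t|\leq2^{-k}\}$. Here infinitely many terms of the series exceed $1/4$. So $\infty$ is regular for $a_j^{-1}(K)\cup\{\infty\}$, which gives (iii).
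\end{proof}

\begin{proof}[Proof of (\ref{eq:goal})]
Let $\Xi$ be the union of the sets of critical values of the $a_j$. Sheets can be continued along every path in $\C\setminus\Xi$, and Brownian motion almost surely avoids $\Xi$. Choose $z_0\notin K\cup\Xi$ such that distinct germs $S^s$ over $z_0$ take distinct values at $z_0$. The last requirement excludes only countably many points.

Group the countably many sheets over $z_0$ into classes $\bs$ according to their germ $S^s$. By Lemma \ref{lem:turn}(ii), a class has at most one sheet from each piece. Run Brownian motion from $z_0$ and continue all the sheets along it. Let $A_\bs$ be the event that some sheet of $\bs$ becomes observed before $K$ is hit. These events have three properties.
\begin{enumerate}
\item[(a)] Almost surely, if $\Gamma$ is hit before $K$, then some $A_\bs$ occurs. To see this, continue backwards an observed sheet at the hitting point.
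\item[(b)] Suppose that $\bs$ contains the sheet of a leg lying on the line $\ell$. Almost surely, if $\Gamma_\ell$ is hit before $K$, then $A_{\bs'}$ occurs for some $\bs'\neq\bs$. Indeed, let $S_\ell$ be the affine function with $\ell=\{\bar z=S_\ell(z)\}$. If a sheet of piece $j$ belongs to $\bs$, then $a_j^\sharp=S_\ell\circ a_j$ identically, so that piece lies in $\ell$.
\item[(c)] If $\bs$ contains no sheet of a leg, then conformal invariance of Brownian motion gives
\[
\PP(A_\bs)\leq H(z_0):=\sum_{j\text{ a turn}}\ \sup\{h_j(t):a_j(t)=z_0\}.
\]
By Lemma \ref{lem:turn}(iii), $H(z_0)\to0$ as $|z_0|\to\infty$.
\end{enumerate}

Let $\Sigma$ be a finite set of classes. For $\bs\in\Sigma$, put
\[
P_\bs(w)=\prod_{s\in\bs}(w-S_n^s),\qquad Q_\bs=\prod_{\bs'\in\Sigma\setminus\{\bs\}}P_{\bs'} .
\]
Each sheet continues to the universal cover of $\C\setminus(K\cup\Xi)$. By the implicit function theorem, $S_n^s$ is defined on any compact part of this cover for large $n$, and converges there to $S^s$. So for each $l\geq0$, the sequence $\langle w^lQ_\bs\rangle$ is locally bounded on the cover. By Lemma \ref{lem:ord}, its order is a nonnegative superharmonic function. By (\ref{eq:ideal}), this function equals $1$ on the closed set where a sheet of some $\bs'\in\Sigma\setminus\{\bs\}$ is observed. It therefore dominates the probability of hitting that set:
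\begin{equation}
\label{eq:hit}
\ord_{z_0}\langle w^lQ_\bs\rangle\geq\PP\Bigl(\bigcup_{\bs'\in\Sigma\setminus\{\bs\}}A_{\bs'}\Bigr).
\end{equation}

At $z_0$, the limits of the polynomials $P_\bs$ are pairwise coprime. By partial fractions, the linear system
\[
1=\sum_{\bs\in\Sigma}B_\bs Q_\bs,\qquad\deg B_\bs<\deg P_\bs,
\]
is invertible in the limit. For $z$ near $z_0$ and large $n$, it thus has a solution with bounded holomorphic coefficients. Applying $\langle\cdot\rangle$ expresses $\cC_0$ as a combination of the $\langle w^lQ_\bs\rangle$ with locally bounded coefficients. Hence $\ord_{z_0}\cC_0$ is at least the minimum over $\bs\in\Sigma$ of the right side of (\ref{eq:hit}).

Let $\Sigma$ increase to the set of all classes. For the finitely many classes that contain a leg, use (b). For all the others, the right side of (\ref{eq:hit}) is at least $\PP(\bigcup_\Sigma A_{\bs'})-H(z_0)$ by (c), and we use (a). We obtain
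\[
\ord_{z_0}\cC_0\geq\min_\ell\omega_{z_0}(\Gamma_\ell,K)-H(z_0).
\]
The right side tends to $\gamma_K$ as $|z_0|\to\infty$. Take a large circle that avoids the countable exceptional set. By compactness, $\cC_0=O(n^{-\gamma_K/2+\eta})$ uniformly on it. Now (\ref{eq:res}) gives (\ref{eq:goal}).
\end{proof}

This completes the proofs of Proposition \ref{prop:stab} and Theorem \ref{th:up}.

\section{Lower bound and optimality}
\label{sec:low}

The exponent $1/2$ for the velocity is the parametric one. We now show that the exponent for the position is also optimal.

\begin{thm}
\label{th:low}
Under Assumptions \ref{as:path}--\ref{as:theta}, for every $\eta>0$ and all large $n$,
\[
\inf_T\ \sup_{\PP\in\cU_n}\PP\bigl(|T-x|>n^{-\gamma/2-\eta}\bigr)\geq\frac15,
\]
where the infimum is over all estimators. This remains true if $v=v^*$ is known and the $\e_k$ are known to be i.i.d.
\end{thm}

We begin by turning a good estimator into an approximation of the function $\re u$. Choose $\rho_0<\rho$ with $B>1/(\pi\rho_0^2)$. Let $\mu_0$ be the uniform distribution on $D_0=\{|u-x^*|\leq\rho_0\}$. Put
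\[
\beta_k(u)=\Psi(u+v^*t_k,t_k),\qquad p_k(y)=\int g(y-\beta_k(u))\,d\mu_0(u).
\]
For real functions $h=(h_1,\ldots,h_n)$, let $\|h\|^2=n^{-1}\sum_k\int h_k^2p_k\,dy$. The next lemma adapts the duality argument of \cite{PW}. Its proof applies equally to real-valued observations.

\begin{lemma}
\label{lem:dual}
Let $n$ be large. Suppose that an estimator $T$ satisfies $\PP(|T-x|>\delta)\leq1/5$ for all $\PP\in\cU_n$ with $v=v^*$ and i.i.d.\ noise. Then there are $c\in\R$ and $h$ such that
\[
F(u)=c+\frac1n\sum_{k=1}^n\int h_k(y)\,g(y-\beta_k(u))\,dy
\]
satisfies
\[
\int|F(u)-\re u|\,d\mu_0(u)\leq3\delta\log^2n,\qquad\|h\|\leq3\delta\sqrt n .
\]
\end{lemma}
\begin{proof}
Let $b$ be a real function with $|b|\leq(\log n)^{-2}$ and $\int b\,d\mu_0=0$. For large $n$, the measure $(1+b)\mu_0$ is the distribution of $x+\e_1$ for an i.i.d.\ element $\PP_b$ of $\cU_n$, with $v=v^*$ and $x=x^*+\int ub\,d\mu_0$. The density of $Y_k$ is then $p_k\{1+(\mathsf Ab)_k\}$, where
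\[
(\mathsf Ab)_k(y)=\frac1{p_k(y)}\int g(y-\beta_k(u))\,b(u)\,d\mu_0(u).
\]
If $\|\mathsf Ab\|\leq n^{-1/2}$, the second moment of $d\PP_b/d\PP_0$ under $\PP_0$ is at most $\exp(n\|\mathsf Ab\|^2)\leq e$. By Cauchy--Schwarz,
\[
\PP_b(|T-x^*|>\delta)\leq\sqrt{e/5}<4/5 .
\]
With positive $\PP_b$-probability, $T$ is thus within $\delta$ of both $x$ and $x^*$. Hence $\int(\re u)\,b\,d\mu_0\leq2\delta$.

Consider
\[
\mathcal L(b;c,h)=\int(\re u-F)\,b\,d\mu_0+n^{-1/2}\|h\|,
\]
with $b$ in the weakly compact set $\{|b|\leq(\log n)^{-2}\}\subset L^2(\mu_0)$. Its infimum over $(c,h)$ is $-\infty$ unless $\int b\,d\mu_0=0$ and $\|\mathsf Ab\|\leq n^{-1/2}$. In that case the infimum is $\int(\re u)\,b\,d\mu_0\leq2\delta$. The function $\mathcal L$ is affine and weakly continuous in $b$, and convex in $(c,h)$. By the minimax theorem \cite{Fan}, some $(c,h)$ satisfies $\max_b\mathcal L\leq3\delta$. This gives both inequalities.
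\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $\ell$ attain the minimum in (\ref{eq:gamma}). Choose $\rho_0$ close to $\rho$, a disc $D_1$ concentric with $D_0$ and slightly smaller, and a small closed neighbourhood $E$ of $\Gamma_\ell$, such that
\begin{equation}
\label{eq:choice}
\omega_u(E,D_1)\leq\gamma+\eta\qquad\text{for all large }|u| .
\end{equation}
After a similarity, which changes estimation errors by a constant factor, we may assume that $D_0$ is the unit disc, that $D_1$ has radius $r_1<1$, and that $\ell=\{\im u=y_0\}$. The Schwarz function of $\ell$ is $S(u)=u-2iy_0$.

Suppose that the theorem fails along a subsequence. Apply Lemma \ref{lem:dual} with $\delta=Cn^{-\gamma/2-\eta}$, and put $M=\delta\sqrt n$. We write $\lesssim$ for an inequality up to a factor $n^{o(1)}$.

\emph{Step 1: truncation.} We have
\[
\int h_k(y)g(y-\beta)\,dy=\sum_mc_{km}e^{-2im\beta},
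\]
with $c_{k,-m}=\overline{c_{km}}$ and $n^{-1}\sum_k|c_{km}|\leq CM|g_m|$. By Assumption \ref{as:g}, there is $N\geq1$ with $N=o(\log n)$ and $\sum_{m>N}|g_m|\leq n^{-1/2}$. In particular $C^N\lesssim1$ for every constant $C$. Define
\[
A(u,w)=\frac1n\sum_{k=1}^n\sum_{m=1}^Nc_{km}\Bigl(\frac{w-\overline{a(t_k)}}{u-a(t_k)}\Bigr)^m=\sum_{j\geq0}\sum_{l=0}^NA_{jl}u^jw^l .
\]
The series converges for $u$ in a neighbourhood of the closed unit disc, and $|A_{jl}|\lesssim M$ by Cauchy's inequalities. The harmonics $|m|>N$ contribute $O(\delta)$ to $F$. So for a real constant $c'$, the function
\[
G(u)=c'+2\re A(u,\bar u)-\re u=\sum_{j,l\geq0}G_{jl}u^j\bar u^l
\]
satisfies $\int|G|\,d\mu_0\lesssim\delta$. Note that $G_{jl}=0$ if $j,l>N$, and that $G_{jl}=A_{jl}$ if $j>N\geq l$.

\emph{Step 2: the coefficients of $G$ are small.} Fix $r_0\in(r_1,1)$. For $d\geq0$, the $d$th Fourier coefficient of $G$ on the circle of radius $r$ is $r^d\sum_{l\leq N}G_{l+d,l}r^{2l}$. The polynomial $\sum_{l\leq N}G_{l+d,l}s^l$ therefore has norm $\lesssim\delta r_0^{-d}$ in $L^1([r_0^2,1])$. The coefficients of a polynomial of degree $N$ are at most $C^N$ times its $L^1$ norm on a fixed interval, as its Legendre expansion shows. Since $G_{lj}=\overline{G_{jl}}$, we get
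\begin{equation}
\label{eq:coef}
|G_{jl}|\lesssim\delta\,r_0^{-|j-l|}\qquad\text{uniformly in }j,l .
\end{equation}

\emph{Step 3: restriction to the complexified line $w=S(u)$.} Put
\[
q(u)=\sum_{j,l\leq N}A_{jl}u^jS(u)^l=\sum_{m=0}^{2N}q_mu^m,\qquad\varphi(u)=A(u,S(u))-q(u).
\]
For $u\in\ell$ we have $S(u)=\bar u$, and so
\[
c'+2\re q(u)-\re u=\sum_{j,l\leq N}G_{jl}u^j\bar u^l .
\]
By (\ref{eq:coef}), the right side tends to $0$ at $u=iy_0$ and at $u=1+iy_0$. Hence $|q(1+iy_0)-q(iy_0)|\geq1/4$ for large $n$, which implies
\begin{equation}
\label{eq:big}
1\lesssim\max_{m\geq1}|q_m| .
\end{equation}

On $D_1$ we have $\varphi(u)=\sum_{j>N\geq l}G_{jl}u^jS(u)^l$, so $|\varphi|\lesssim\delta$ there by (\ref{eq:coef}). If $a(t_k)\in\ell$, then
\[
\frac{S(u)-\overline{a(t_k)}}{u-a(t_k)}\equiv1 .
\]
Observations made from $\ell$ thus contribute only a constant to $A(u,S(u))$. This rational function is finite at $\infty$ and has all its poles in $\Gamma_\ell$. Consequently $|\varphi|\lesssim M$ on $\partial E$, and $u^{-2N}\varphi(u)$ is holomorphic on the sphere outside $E\cup D_1$. On a large fixed circle, the two-constants theorem and (\ref{eq:choice}) give
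\[
|\varphi(u)|\lesssim\delta\,(M/\delta)^{\omega_u(E,D_1)}\leq\delta\,n^{(\gamma+\eta)/2}=Cn^{-\eta/2}.
\]
The Laurent coefficients of $\varphi$ of index $m\geq1$ on this circle are the numbers $-q_m$. So $|q_m|\lesssim n^{-\eta/2}$ for all $m\geq1$, which contradicts (\ref{eq:big}).
\end{proof}

The proof does not use the form of the pieces. Theorem \ref{th:low} thus holds for any continuous observer path that avoids $D$, with an infimum in (\ref{eq:gamma}). Also, the distributions of $x+\e_1$ that it uses have densities within a factor $1\pm(\log n)^{-2}$ of an isotropic one. A vanishing departure from isotropy already causes the full loss in the exponent.

\subsection{Application to BOT manoeuvres}

By (\ref{eq:gamma}), $\gamma=0$ exactly when $\Gamma$ lies in a line, and $\gamma=1$ exactly when every $\Gamma_\ell$ separates the target from infinity. If there are only turns, $\gamma=\omega_\infty(\Gamma,D)$. For two legs $\Gamma_1$ and $\Gamma_2$ on different lines,
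\[
\gamma=\min\{\omega_\infty(\Gamma_1,D),\ \omega_\infty(\Gamma_2,D)\}.
\]
In this classical manoeuvre the rate is set by the weaker leg alone, and extending the other leg does not improve it.

For a distant target the exponent has a simple form in terms of logarithmic capacity.

\begin{prop}
Suppose that $\Gamma$ does not lie in a line, and let $c_\Gamma=\min_\ell\capa\Gamma_\ell$. If $R=|x^*|\to\infty$ with $\Gamma$ and $\rho$ fixed, then
\[
\gamma=\frac{\log(R/\rho)+o(1)}{\log(R/\rho)+\log(R/c_\Gamma)}\longrightarrow\frac12 .
\]
If $\rho\to0$ with $\Gamma$ and $x^*$ fixed, then $1-\gamma=O(1/\log(1/\rho))$.
\end{prop}
\begin{proof}
Let $E$ be one of the finitely many sets $\Gamma_\ell$, and let $\omega=\omega_\infty(E,D)$. We may assume $\omega<1$, which is automatic for large $R$. Let $G_E$ be the Green function of the exterior of $E$ with pole at $\infty$, extended by $0$. The function $G_E(z)-\log(|z-x^*|/\rho)$ is bounded and harmonic off $E\cup D$, and equals $\log(\rho/\capa E)$ at $\infty$. Averaging it at the point $\xi$ where Brownian motion from $\infty$ hits $E\cup D$ gives
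\[
1-\omega=\frac{\log(r/\capa E)}{\log(r/\rho)+\overline G},
\]
where $\log r=\esp[\log|\xi-x^*|\mid\xi\in E]$ and $\overline G=\esp[G_E(\xi)\mid\xi\in D]$. As $R\to\infty$, we have $r\sim R$ and $\overline G=\log(R/\capa E)+o(1)$. As $\rho\to0$, the quantity $\log r$ stays bounded and $\overline G\geq0$. Both claims follow.
\end{proof}

Against a distant target, the observer should therefore maximise the capacity that remains after any one line is removed from its relative path. A segment of length $L$ has capacity $L/4$. For two legs of relative length $2$ km, a range of $20$ km and $\rho=30$ m, the leading term gives $\gamma\approx0.64$, that is, a rate near $n^{-0.32}$.

\section{Further considerations}
\label{sec:real}

We now add the observation noise on the real line, as in \cite{GL}. Assumption \ref{as:g} is replaced by the following one.
\begin{assumption}
\label{as:real}
The function $\Psi(z,t)$ is a real determination of $\arg(z-O(t))$ modulo $\pi$, continuous near $\{(z,t):|z-x^*-v^*t|\leq\rho\}$. The $V_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $(\e_k)$, and $Y_k\in\R$ is observed.
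\end{assumption}
Reducing the observations modulo $\pi$ shows that the rates of Theorem \ref{th:up} remain attainable. Real-valued observations can be more informative. They restore the parametric rate in exactly one situation.

\begin{thm}
\label{th:real}
Let Assumptions \ref{as:path}, \ref{as:eps}, \ref{as:theta} and \ref{as:real} hold.

{\rm(i)} If $\Gamma$ does not separate $x^*$ from $\infty$, there is $\kappa>0$ such that, for large $n$,
\[
\inf_T\ \sup_{\PP\in\cU_n}\PP\bigl(|T-x|>n^{-1/2+\kappa}\bigr)\geq\frac15 .
\]
This remains true if $v=v^*$ is known and the $\e_k$ are known to be i.i.d.

{\rm(ii)} If $\Gamma$ separates $x^*$ from $\infty$, there is an estimator with $\esp|T_n-x|^2=O(1/n)$, uniformly over the elements of $\cU_n$ with $v=v^*$.
\end{thm}
\begin{proof}
(i) Take $x^*=0$. There is a path from $0$ to $\infty$ that avoids $\Gamma$ and ends along the positive real axis. Write it as $q(s)/(1-s)$, with $q$ continuous on $[0,1]$, $q(0)=0$ and $q(1)=1$. Then
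\[
Z(s,t)=q(s)-(1-s)a(t)
\]
does not vanish on $[0,1]^2$. By uniform approximation we may take $q$ to be a polynomial. Choose $s_0\in(0,1)$ so that the path stays in $D_0$ for $s\leq s_0$. On $[0,s_0]$, the function $\beta_k(q(s)/(1-s))$ is a branch of $\frac1{2i}\log(Z/Z^\sharp)(s,t_k)$, where $\sharp$ acts on $s$. It therefore extends holomorphically to a fixed convex neighbourhood $\mathcal V$ of $[0,1]$, with a bound independent of $k$ and $n$. Let $\lambda>0$ be the harmonic measure of $[0,s_0]$ at $1$ in $\mathcal V\setminus[0,s_0]$, and take $0<\kappa<\lambda/6$.

Suppose that the claim fails along a subsequence. Apply Lemma \ref{lem:dual} with $\delta=n^{-1/2+\kappa}$, and put $M=n^\kappa$. For Gaussian $g$, the integrals $\int|g(y-\beta)|^2p_k(y)^{-1}dy$ are uniformly bounded for $\beta$ in bounded subsets of $\C$. So $\int h_k(y)g(y-\beta)\,dy$ is entire in $\beta$, and is at most $C(\int h_k^2p_k)^{1/2}$ on bounded sets. It follows that $c=O(M)$ and that $F-\re u$ is $CM$-Lipschitz on $D_0$. Its $L^1$ norm is $\lesssim Mn^{-1/2}$, so its supremum on the disc $D_0$ is $\lesssim Mn^{-1/6}$.

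The function
\[
\varphi(s)=(1-s)\,F\Bigl(\frac{q(s)}{1-s}\Bigr)-\frac{q(s)+q^\sharp(s)}2
\]
thus extends holomorphically from $[0,s_0]$ to $\mathcal V$. It satisfies $|\varphi|\leq CM$ on $\mathcal V$, $|\varphi|\lesssim Mn^{-1/6}$ on $[0,s_0]$, and $\varphi(1)=-1$. The two-constants theorem gives $1\lesssim n^{\kappa-\lambda/6}$, a contradiction.

(ii) There are times $s<s'$ with $a(s)=a(s')$ such that the loop $a|_{[s,s']}$ has winding number $w\neq0$ about $x^*$. Otherwise a continuous logarithm of $a(t)-x^*$ would define a continuous logarithm of $z-x^*$ on $\Gamma$. By Borsuk's criterion \cite[Chapter IV]{B}, such a logarithm exists only if $x^*$ is in the unbounded component of $\C\setminus\Gamma$.

For $u$ in a small neighbourhood of $D$, put $Z=u-a(t)$ and $\beta=\Psi(u+v^*t,t)$. Since $\dot\beta=\im(\dot Z/Z)$,
\[
\frac d{dt}(Z\beta)=\beta\dot Z+\frac1{2i}\Bigl(\dot Z-e^{2i\beta}\,\overline{\dot Z}\Bigr).
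\]
Over the loop, $Z$ returns to its initial value and $\beta$ increases by $2\pi w$. Hence
\[
u=a(s)-\frac1{2\pi w}\int_s^{s'}\Bigl(\beta\,\dot a+\frac i2e^{2i\beta}\,\overline{\dot a}\Bigr)dt .
\]
Take expectations with $u=x+\e_1$, and use $\esp e^{2iV_1}=e^{-2\sigma^2}$. The estimator
\[
T_n=a(s)-\frac1{2\pi wn}\sum_{s<t_k\leq s'}\Bigl(Y_k\,\dot a(t_k)+\frac i2e^{2\sigma^2+2iY_k}\,\overline{\dot a(t_k)}\Bigr),
\]
with left derivatives at the junctions, then has bias $O(1/n)$. Its variance is $O(1/n)$ by Ibragimov's inequality.
\end{proof}

In \cite{GL} the bearings are assumed to stay within an interval of length $\pi$. Then $\Gamma$ lies in a half-plane that avoids $x^*$, and case (i) applies. In that setting, no estimator keeps the rate $n^{-1/2}$ uniformly when isotropy is weakened to centring.

Two questions remain open. For real-valued bearings in case (i), we have shown that the optimal exponent is at least $\gamma/2$ and strictly less than $1/2$, but we have not determined it. For lines of bearing the exponent is exact. There it does not depend on $g$, on $B$ or on the mixing bound, and these quantities enter only through the factor $n^{o(1)}$, which we have not identified.

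\end{document}
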